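\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{exmpl}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\rma}{{\mathrm a}}
\newcommand{\rmc}{{\mathrm c}}
\newcommand{\rms}{{\mathrm s}}
\newcommand{\rmu}{{\mathrm u}}
\newcommand{\T}{{\mathrm T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\title{\bf\Large Infinite-Horizon Sparse Control under Small Disturbances:\\
An Entropy Formula for the Minimum Action Rate of Unstable Discrete-Time Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

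\begin{abstract}\noindent
This paper determines how rarely a state-feedback controller can act on an
unstable plant under a small persistent disturbance.
The plant is any stabilizable discrete-time linear system with an eigenvalue
outside the unit circle. Its inputs are bounded by one and the disturbance
by $\varepsilon$.
The largest number of steps per nonzero input component that can be guaranteed
on average is shown to be $h^{-1}\log(1/\varepsilon)+O(1)$ as
$\varepsilon\to0$, where $h$ is the topological entropy of the plant.
Multiple inputs are allowed, as are complex, repeated, and unit-circle eigenvalues.
The limit applies to all causal controllers, and a linear periodic feedback
reaches it up to the $O(1)$ term.
Under a Gaussian disturbance of size $\varepsilon$, with no input bound,
the least mean fuel compatible with a small mean action rate $\rho$ is
$\varepsilon e^{h/\rho}$ up to a power of $\rho$.
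The entropy formula is also proved, with an error $O(\log\log(1/\varepsilon))$,
for $C^2$ nonlinear plants kept near an unstable hyperbolic equilibrium
whose linearization is stabilizable through one of the inputs.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Sparse control, also called hands-off control, aims at leaving the actuators
idle as much as possible \cite{NQN16,Bal26}.
Oishi, Iwata, and Nagahara \cite{OIN26} recently solved its $1$-norm
formulation in the infinite horizon for an undisturbed discrete-time plant,
using an exponential weight when there are unit-circle eigenvalues.
Their optimal input brings the anti-stable part of the state to zero in
finite time and vanishes afterward.
An arbitrarily small disturbance destroys this property,
because the anti-stable part then has to be corrected again and again.
The basic quantity becomes the least long-run rate of control actions
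that any feedback can achieve.

Earlier work provides controllers and schedules that are sparse.
The self-triggered method of \cite{NQN16} achieves a prescribed sparsity rate
and practical stability for a single-input continuous-time plant.
Event-based policies that improve on periodic actuation are designed in
\cite{NiO26}.
Actuator schedules with guarantees on the Gramian or on controllability are
given in \cite{SOJ21,BJT24}, with a budget of at least one actuator per step.
These results do not identify the least possible rate.

A related limit is known for communication.
Stabilization over a digital channel needs a data rate of at least the
topological entropy $h$ of the plant \cite{NaE04,TaM04}.
Closest to our problem is \cite{PHL17}, where only a fraction of the
transmitted symbols may be non-free.
In that setting the timing of the symbols carries useful information;
see also \cite{KTCF20}.
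Our problem has no channel, and sparse messages do not give sparse inputs,
because a decoder may act at every step.
An action, unlike a message, moves the state along one fixed direction and
excites all the modes coupled to it.

We show that the entropy nevertheless determines the least action rate.
Let the plant be stabilizable with $h>0$, and let the state be measured.
The contribution is as follows.
\begin{enumerate}[(1)]
\item
With inputs bounded by one and a disturbance bounded by
$\varepsilon<\|B\|_\infty$, every controller that keeps the state bounded
has a worst-case action rate of at least $h/\log(\|B\|_\infty/\varepsilon)$.
Here $B$ is the input matrix.
Counting input sequences as in \cite{PHL17} leaves an extra term
$\log\log(1/\varepsilon)$ in the denominator, which accounts for timing.
A volume inequality removes it.

\item
For small $\varepsilon$, a linear periodic feedback achieves the rate
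$h/\log(c/\varepsilon)$ with a constant $c>0$.
The best mean interval between actions is thus
$h^{-1}\log(1/\varepsilon)+O(1)$, and its leading term does not depend on $B$.
Nonlinear or event-triggered control can lengthen the interval
only by a bounded number of steps.
The same formula holds for the updates of a held input.

\item
Under a Gaussian disturbance and without the input bound,
a small mean action rate $\rho$ costs a mean input $1$-norm of
$\varepsilon e^{h/\rho}$, up to a power of $\rho$.
Minimizing the $1$-norm is therefore no surrogate for maximizing sparsity
in this setting.

\item
The formula in (2) holds with an error $O(\log\log(1/\varepsilon))$
near a hyperbolic equilibrium of a $C^2$ nonlinear plant,
provided that one input suffices to stabilize the linearization.
The controller is a receding-horizon scheme modeled on that of \cite{OIN26}.
\end{enumerate}

Section~\ref{sec:problem} formulates the problem.
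The lower bound on the rate is proved in Section~\ref{sec:limit}
and is matched in Section~\ref{sec:solution}, which contains the main theorem.
Section~\ref{sec:fuel} treats fuel and Section~\ref{sec:nonlinear}
nonlinear plants.
Examples and conclusions follow in Sections~\ref{sec:examples}
and~\ref{sec:concl}. Longer proofs are in the appendices.

We write $\|u\|_0$ for the number of nonzero components of $u$.
The symbols $\|\cdot\|_1$, $\|\cdot\|$, and $\|\cdot\|_\infty$ denote the
$1$-, $2$-, and $\infty$-norms and the matrix norms they induce.
Lebesgue measure is $\vol$, the sum of sets is the Minkowski sum,
and $\succeq$ is the semidefinite order.
Logarithms are natural, and $L=\log(1/\varepsilon)$.
The letters $c$ and $C$ denote positive constants that depend only on the plant
and may change from line to line.

\section{Problem under Consideration}
\label{sec:problem}
Our plant is
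\begin{equation}
x(k+1)=Ax(k)+Bu(k)+w(k)\ \ (k=0,1,\ldots),\qquad x(0)=0,
\label{eq:plant}
\end{equation}
with $x(k),w(k)\in\R^n$ and $u(k)\in\R^m$.
We assume throughout that $(A,B)$ is stabilizable and that the
{\em topological entropy}
\[
h=\sum_{|s|>1}\log|s|
\]
is positive. The sum runs over the eigenvalues $s$ of $A$, with multiplicity.

A {\em controller} is any rule that determines $u(k)$ from
$x(0),\ldots,x(k)$, or equivalently from $w(0),\ldots,w(k-1)$.
Except in Section~\ref{sec:fuel}, a {\em disturbance} is any sequence with
$\|w(k)\|_\infty\leq\varepsilon$.
A controller is {\em admissible} if, for every disturbance,
the state is bounded and $\|u(k)\|_\infty\leq1$ for all $k$.
We consider the problem
\begin{alignat*}{2}
P(\varepsilon):\ \ &\text{minimize}\ \
&&\sup_w\ \limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\|u(k)\|_0\\
&\text{subject to}\ \ &&\text{admissibility of the controller.}
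\end{alignat*}
The objective is called the {\em action rate}, and its infimum is written
$r^*(\varepsilon)$.
Thus $1/r^*(\varepsilon)$ is the largest mean number of steps per action
that can be guaranteed.

A linear change of coordinates splits the state into $x_\rms$, $x_\rmc$,
and $x_\rmu$, which correspond to the eigenvalues inside, on, and outside
the unit circle.
The same subscripts are put on the blocks of $A$, $B$, and $w$.
We combine the last two parts into $x_\rma=(x_\rmc,x_\rmu)\in\R^d$.
Then $(A_\rma,B_\rma)$ is controllable and
$|\det A_\rma|=|\det A_\rmu|=e^h$. We put $M=A_\rma^{-1}$.

\begin{rem}
Each nonzero component counts as one action, as in the unweighted
hands-off objective of \cite{NQN16}.
If one counts the steps with $u(k)\neq0$ instead, the optimal rate lies between
$r^*(\varepsilon)/m$ and $r^*(\varepsilon)$.
\end{rem}

\section{Limit on Every Controller}
\label{sec:limit}
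We follow, backward in time, the set of states that can be handled with a given
number of actions. Such sets are classical in minimax control \cite{BeR71}.
An action enlarges the set and the disturbance erodes it.
The next lemma says that, with a suitable weight on the number of actions,
the erosion pays for the whole enlargement.

\begin{lem}
\label{lem:volume}
Let $Y^0\subset Y^1\subset\cdots$ be compact subsets of a bounded set in a
Euclidean space, and put $Y^{-1}=\emptyset$.
Let $U=[-1,1]b$ for a vector $b$, and let $0<\theta<1$. Then
\[
\sum_{j=0}^\infty\theta^j\vol\bigl(Y^j\cup(Y^{j-1}+U)\bigr)
\leq\sum_{j=0}^\infty\theta^j\vol(Y^j+\theta U).
\]
\end{lem}

\begin{proof}
If a nonempty compact set $Y\subset\R$ has bounded gaps of lengths $\ell_i$, then
\[
\vol(Y+[-s,s])-\vol Y=2s+\sum_i\min(\ell_i,2s).
\]
This function of $s\geq0$ vanishes at zero and is concave, as is well known
\cite{FrM14}.
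Integration over the lines parallel to $b$ gives, for every compact $Y$,
\[
\vol(Y+U)-\vol Y\leq\theta^{-1}\bigl[\vol(Y+\theta U)-\vol Y\bigr].
\]
Since $Y^{j-1}$ is contained in both $Y^j$ and $Y^{j-1}+U$, we obtain
\[
\vol\bigl(Y^j\cup(Y^{j-1}+U)\bigr)\leq
\vol Y^j+\theta^{-1}\bigl[\vol(Y^{j-1}+\theta U)-\vol Y^{j-1}\bigr].
\]
Multiply by $\theta^j$ and sum over $j$. The terms $\vol Y^j$ cancel.
\end{proof}

\begin{thm}
\label{thm:limit}
Let $0<\varepsilon<\|B\|_\infty$.
The action rate of every admissible controller is at least
\[
\frac{h}{\log(\|B\|_\infty/\varepsilon)}.
\]
\end{thm}

\begin{proof}
Put $\theta=\varepsilon/\|B\|_\infty$.
Let $U_i$ be the segment $[-1,1]$ times the $i$th column of $B_\rmu$,
and let $D$ be the set of possible values of $w_\rmu(k)$.
The set $D$ is a compact neighborhood of the origin.
Because $\|\theta Bv\|_\infty\leq\varepsilon$ for $\|v\|_\infty\leq1$,
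\begin{equation}
\theta(U_1+\cdots+U_m)\subset D.
\label{eq:matched}
\end{equation}
Along a bounded trajectory we have
$x_\rmu(k)=-\sum_{l\geq k}A_\rmu^{k-l-1}(B_\rmu u(l)+w_\rmu(l))$.
Hence an admissible controller keeps $x_\rmu(k)$ in a fixed closed ball $X$.

For $t,j\geq0$ define $K_0^j=X$ and
\begin{align*}
E_t^j&=\{y:\ y+D\subset K_t^j\},\\
K_{t+1}^j&=\bigl\{z:\ A_\rmu z+B_\rmu u\in E_t^{j-\|u\|_0}
\text{ for some $u$ with }\|u\|_\infty\leq1\bigr\}.
\end{align*}
Sets with a negative superscript are empty.
For fixed $t$, put
\[
F_0^j=E_t^j,\qquad F_i^j=F_{i-1}^j\cup(F_{i-1}^{j-1}+U_i)\quad(i=1,\ldots,m).
\]
Then $K_{t+1}^j=A_\rmu^{-1}F_m^j$.
By induction, all these sets are compact, increasing in $j$,
and bounded uniformly in $j$.

We estimate $Z_t=\sum_j\theta^j\vol K_t^j$.
Let $G_i^j=F_i^j+\theta\sum_{l>i}U_l$.
For fixed $i\geq1$ and $Y^j=F_{i-1}^j+\theta\sum_{l>i}U_l$, we have
\[
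G_i^j=Y^j\cup(Y^{j-1}+U_i),\qquad G_{i-1}^j=Y^j+\theta U_i.
\]
By Lemma~\ref{lem:volume}, $\sum_j\theta^j\vol G_i^j$ is nonincreasing in $i$.
Moreover, $G_m^j=F_m^j$, and $G_0^j\subset K_t^j$ by \eqref{eq:matched}.
Therefore $Z_{t+1}\leq e^{-h}Z_t$, and
\begin{equation}
Z_t\leq e^{-ht}\,\frac{\vol X}{1-\theta}.
\label{eq:Z}
\end{equation}

Now fix an admissible controller.
Induction on $t$ shows the following.
If, after a history ending with $x(k)$, the inputs $u(k),\ldots,u(k+t-1)$
contain at most $j$ actions for every continuation of the disturbance,
then $x_\rmu(k)\in K_t^j$.

Fix $w(0),\ldots,w(k-1)$, and let $J$ be the largest number of actions in
$u(k+1),\ldots,u(k+t)$ over all choices of $w(k),\ldots,w(k+t-1)$.
The possible values of $x_\rmu(k+1)$ form a translate of $D$,
and they all lie in $K_t^J$.
Thus $\theta^J\vol D\leq Z_t$, and \eqref{eq:Z} gives
\[
J\log\frac1\theta\geq ht-\log\frac{\vol X}{(1-\theta)\vol D}.
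\]
The last term depends neither on $t$ nor on the history.
Concatenating maximizing disturbance blocks of lengths $t=1,2,\ldots$
produces one disturbance along which the rate is at least $h/\log(1/\theta)$.
\end{proof}

\section{Solution by a Periodic Schedule}
\label{sec:solution}
We next construct a controller that matches Theorem~\ref{thm:limit}.
At each step only one actuator is offered.
The actuators $1,\ldots,m$ are offered cyclically, each for $d$ consecutive steps,
so that one cycle has length $p=md$.
Let $b(k)$ be the column of $B_\rma$ offered at time $k$.

For any vector $b$, any $d$ consecutive vectors $M^lb$ span the smallest
$A_\rma$-invariant subspace containing $b$.
Every $2p$ consecutive steps contain a full cycle.
By controllability and periodicity, there is thus $g>0$ such that
\begin{equation}
\sum_{l=k}^{k+2p-1}M^{l-k+1}b(l)b(l)^\T(M^{l-k+1})^\T\succeq gI
\qquad(k=0,1,\ldots).
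\label{eq:span}
\end{equation}
The following algorithm decides which offers are taken.
It has one large parameter $\Gamma$.

\begin{algo}
\label{algo}
Put $N=p\lfloor(\log\Gamma)^2/(2hp)\rfloor$, $H_N=4^{-2p}gI$, and $S=\emptyset$.
For $k=N-1,\ldots,0$, do the following.
\begin{enumerate}[(i)]
\item If $k<2p$ or $b(k)^\T H_{k+1}^{-1}b(k)>\Gamma^2$, add $k$ to $S$ and set
\[
H_k=\tfrac14M\bigl(H_{k+1}+b(k)b(k)^\T\bigr)M^\T.
\]
\item Otherwise set $H_k=MH_{k+1}M^\T$.
\end{enumerate}
At a time $k\in S$, the controller gives the offered actuator the value
\begin{equation}
v(k)=-b(k)^\T\bigl(H_{k+1}+b(k)b(k)^\T\bigr)^{-1}A_\rma x_\rma(k).
\label{eq:feedback}
\end{equation}
All other inputs are zero. The schedule and the gains are repeated with period $N$.
\end{algo}

The matrix $H_k$ is a weighted Gramian of the future actions.
Apart from the first $2p$ steps, an action is scheduled only when it multiplies
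the determinant of this Gramian by more than $\Gamma^2$, before the weighting.
Bounding a number of updates by a determinant is an idea from online learning
and row sampling \cite{APS11,CMP16}.
Here it is run backward in time against the volume contraction of $M$.
The factor $1/4$ resembles the exponential weight of \cite{OIN26},
but it is applied once per action and not once per step.
This is what keeps the constant $h$ unchanged.

Write $|z|_k=(z^\T H_k^{-1}z)^{1/2}$.
The next two lemmas hold for all sufficiently large $\Gamma$,
with constants independent of $\Gamma$.

\begin{lem}
\label{lem:schedule}
The output of Algorithm~\ref{algo} has the following properties.
\begin{enumerate}[\upshape(a)]
\item $|z|_0\leq|z|_N$ and $|z|_k\leq C\Gamma\|z\|$ for all $z$ and $0\leq k\leq N$.
\item $|S|/N\leq h/(\log\Gamma-C_1)$ for a constant $C_1$, and
$2^{|S|}\leq C\Gamma^{1/2}$.
\end{enumerate}
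\end{lem}

\begin{proof}
See Appendix~\ref{pf:schedule}.
\end{proof}

\begin{lem}
\label{lem:gain}
There is a constant $C_2$ such that, for every disturbance, the closed-loop
state is bounded and
\[
\|u(k)\|_\infty\leq|x_\rma(k)|_{k\bmod N}\leq C_2\Gamma\varepsilon
\qquad(k=0,1,\ldots).
\]
If $w$ is random with $\E\|w(k)\|_\infty\leq\varepsilon$,
the same conclusions hold for the expectations of these norms.
\end{lem}

\begin{proof}
See Appendix~\ref{pf:gain}.
\end{proof}

We can now state the main theorem.

\begin{thm}
\label{thm:main}
Let $(A,B)$ be stabilizable with $h>0$.
There are $c>0$ and $\varepsilon_0>0$ such that
\[
\frac1h\log\frac{c}{\varepsilon}\ \leq\ \frac1{r^*(\varepsilon)}\ \leq\
\frac1h\log\frac{\|B\|_\infty}{\varepsilon}
\qquad(0<\varepsilon\leq\varepsilon_0).
\]
The left inequality is achieved by a linear periodic state feedback
that has period $O(L^2)$ and uses at most one actuator at each step.
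\end{thm}

\begin{proof}
The right inequality is Theorem~\ref{thm:limit}.
For the left one, run Algorithm~\ref{algo} with $\Gamma=1/(C_2\varepsilon)$.
The controller is admissible by Lemma~\ref{lem:gain}.
By Lemma~\ref{lem:schedule}, its action rate is at most
$h/\log(c/\varepsilon)$ with $c=e^{-C_1}/C_2$.
\end{proof}

\begin{rem}
The theorem remains true for any initial state $\xi$ from which an input bounded
by one makes the undisturbed state converge to zero.
The constants $c$ and $\varepsilon_0$ then depend on $\xi$, and a feedforward
term is added.
Indeed, the proof of Theorem~\ref{thm:limit} does not use $x(0)=0$.
By continuity and controllability, there is $\vartheta<1$ such that an input
bounded by one steers $x_\rma$ to zero in finite time from $\xi/\vartheta$.
Hence a finitely supported input bounded by $\vartheta$ does so from $\xi$.
Add to it the feedback \eqref{eq:feedback}, applied to the deviation from this
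nominal trajectory, with $\Gamma=(1-\vartheta)/(C_2\varepsilon)$.
\end{rem}

In event-triggered control the input is usually held between events.
Let $r_\Delta^*(\varepsilon)$ be defined as $r^*(\varepsilon)$ is,
with $\|u(k)-u(k-1)\|_0$ in place of $\|u(k)\|_0$ and with $u(-1)=0$.

\begin{cor}
\label{cor:hold}
Under the assumptions of Theorem~\ref{thm:main},
$1/r_\Delta^*(\varepsilon)=L/h+O(1)$ as $\varepsilon\to0$.
\end{cor}

\begin{proof}
Put $\Delta u(k)=u(k)-u(k-1)$ and $z(k)=x_\rmu(k)+(A_\rmu-I)^{-1}B_\rmu u(k-1)$.
Then
\[
z(k+1)=A_\rmu z(k)+2A_\rmu(A_\rmu-I)^{-1}B_\rmu\,\frac{\Delta u(k)}2+w_\rmu(k).
\]
For an admissible controller, $z$ is bounded and $\|\Delta u(k)/2\|_\infty\leq1$.
The inclusion \eqref{eq:matched} holds for this system with $\theta=c\varepsilon$.
The proof of Theorem~\ref{thm:limit} therefore gives
$1/r_\Delta^*(\varepsilon)\leq L/h+C$.

Conversely, consider the plant with state $(x(k),u(k-1))$ and input $\Delta u(k)$.
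It is stabilizable by the eigenvector test, and its entropy is $h$.
Apply Algorithm~\ref{algo} to it.
The held input is constant under the free motion, so that
$u(k-1)=Rx_\rma(k)$ for a matrix $R$ with $RM=R$.
Step (ii) leaves $RH_kR^\T$ unchanged.
Step (i) adds a bounded matrix to it and divides it by four.
Hence $\|RH_kR^\T\|\leq C$, and Lemma~\ref{lem:gain} gives
$\|u(k-1)\|\leq C\Gamma\varepsilon$.
It remains to take $\Gamma=c/\varepsilon$ and to use Lemma~\ref{lem:schedule}(b).
\end{proof}

\section{Fuel Required for Sparsity}
\label{sec:fuel}
The entropy also governs the average case.
In this section the $w(k)$ are independent Gaussian vectors with mean zero and
covariance $\varepsilon^2I$, and no bound is imposed on the input.
Consider the Borel measurable controllers that satisfy
\[
\sup_k\E\|x(k)\|<\infty,\qquad
\limsup_{t\to\infty}\frac1t\sum_{k=0}^{t-1}\E\|u(k)\|_0\leq\rho.
\]
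Let $\Phi(\rho)$ be the infimum, over these controllers, of the {\em mean fuel}
$\limsup_{t\to\infty}t^{-1}\sum_{k<t}\E\|u(k)\|_1$.

\begin{thm}
\label{thm:fuel}
Let $(A,B)$ be stabilizable with $h>0$.
There are $c,C,\rho_0>0$ such that
\[
c\rho^2e^{h/\rho}\leq\frac{\Phi(\rho)}{\varepsilon}\leq C\rho\,e^{h/\rho}
\qquad(0<\rho\leq\rho_0,\ \varepsilon>0).
\]
\end{thm}

\begin{proof}
Run Algorithm~\ref{algo} with $\log\Gamma=h/\rho+C_1$.
By Lemma~\ref{lem:schedule}, at most a fraction $\rho$ of the steps is scheduled.
At each of them $\E\|u(k)\|_1\leq C\Gamma\varepsilon$ by Lemma~\ref{lem:gain}.
This proves the right inequality.
For the left one, see Appendix~\ref{pf:fuel}.
\end{proof}

An ordinary stabilizing linear feedback has mean fuel $O(\varepsilon)$.
By Theorem~\ref{thm:fuel}, any controller within a fixed factor of the minimum
fuel has a mean action rate bounded away from zero, however small $\varepsilon$ is.
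With a fixed fuel budget, on the other hand, the least mean action rate is
$h/(L+O(\log L))$.

\section{Nonlinear Plants and Receding-Horizon Implementation}
\label{sec:nonlinear}
Consider now
\begin{equation}
x(k+1)=f(x(k),u(k))+w(k),\qquad x(0)=0,\qquad\|w(k)\|_\infty\leq\varepsilon,
\label{eq:nonlinear}
\end{equation}
where $f$ is $C^2$ near the origin and $f(0,0)=0$.
Let $A$ and $B$ be its Jacobian matrices at the origin.
We call a controller admissible if it keeps $\|x(k)\|_\infty\leq\delta$ and
$\|u(k)\|_\infty\leq\delta$ for every disturbance,
and we write $r_\delta^*(\varepsilon)$ for the optimal action rate.
The nonlinear terms cannot simply be included in the disturbance.
At the optimal rate, the state makes excursions whose squares are far larger
than $\varepsilon$.

\begin{thm}
\label{thm:nonlinear}
Suppose that $h>0$ and that $A$ has no eigenvalue on the unit circle.
For each sufficiently small $\delta>0$, the following hold when $\varepsilon$
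is small enough.
\begin{enumerate}[\upshape(a)]
\item $1/r_\delta^*(\varepsilon)\leq(L+\log L+C)/h$.
\item If $(A,b)$ is stabilizable for some column $b$ of $B$, then
$1/r_\delta^*(\varepsilon)\geq(L-C\log L)/h$.
\end{enumerate}
\end{thm}

Here $x_\rma=x_\rmu$.
Using a scaled real Jordan form, we may assume that
$\|A_\rms\|,\|M\|\leq\gamma<1$ and that $M$ is block diagonal,
with one block for each modulus of its eigenvalues.
An undisturbed trajectory whose states and inputs stay in a small neighborhood
of the origin satisfies
\begin{equation}
\sum_{l=0}^t\|x(l)\|\leq
C\Bigl(\|x_\rms(0)\|+\|x_\rma(t)\|+\sum_{l=0}^{t-1}\|u(l)\|\Bigr),
\label{eq:hyperbolic}
\end{equation}
with $C$ independent of $t$.
To see this, write $x(l+1)=Ax(l)+O(\|x(l)\|^2+\|u(l)\|)$.
Solve for $x_\rms$ forward and for $x_\rma$ backward, sum the geometric series,
and absorb the quadratic terms in the left-hand side.

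For (b), we use only the actuator corresponding to $b$, so that $u$ is scalar.
The stable manifold theorem for $C^2$ maps, invertible or not \cite{Rue89},
gives a $C^2$ function $\varphi$ with $\varphi(0)=0$ and $D\varphi(0)=0$ whose graph
$x_\rma=\varphi(x_\rms)$ is locally forward invariant under $f(\cdot,0)$.
Replace $x_\rma$ by $x_\rma-\varphi(x_\rms)$.
The plant keeps the form \eqref{eq:nonlinear}, with the same Jacobians and with
$\|w(k)\|\leq C\varepsilon$.
The set $\{x_\rma=0\}$ is now locally invariant under $f(\cdot,0)$.
Fix $\delta_1>0$ such that \eqref{eq:hyperbolic} holds in these coordinates
whenever $\|x(l)\|,|u(l)|\leq\delta_1$.

For a positive integer $\tau$, put $N=d\tau$ and $\alpha=1+1/\tau$.
At time $k$ and state $\xi$, the controller solves
\begin{alignat*}{2}
F_k(\xi):\ \ &\text{minimize}\ \ &&\sum_{l=0}^{N-1}\alpha^l|u(l)|\\
&\text{subject to}\ \ &&x(l+1)=f(x(l),u(l)),\quad x(0)=\xi,\quad x_\rma(N)=0,\\
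&&&\|x(l)\|\leq\delta_1,\quad|u(l)|\leq\delta_1,\quad
u(l)=0\ \text{ unless }k+l\in\tau\Z,
\end{alignat*}
and applies the first input of an optimal solution.
This is a nonlinear version of the subproblem of \cite{OIN26},
with the input restricted to a schedule.
Let $V_k(\xi)$ be its optimal value, equal to $\infty$ if it is infeasible.
By compactness, a finite value is attained and $V_k$ is lower semicontinuous.

The horizon contains exactly $d$ scheduled inputs.
Let $\Psi_u$ and $\Psi_\xi$ be the Jacobian matrices of $x_\rma(N)$ with respect
to these inputs and to $\xi$.

\begin{lem}
\label{lem:sensitivity}
Under the assumptions of Theorem~\ref{thm:nonlinear}(b), there are $\nu>0$ and
an infinite set $\mathcal T$ of positive integers with bounded gaps that have
the following property.
Let $\tau\in\mathcal T$, and let an undisturbed trajectory satisfy
$\|x(l)\|,|u(l)|\leq\tau^{-\nu}$ on the horizon.
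Then $\Psi_u$ is invertible and
$\|\Psi_u^{-1}\Psi_\xi\|\leq\tau^\nu e^{h\tau}$.
\end{lem}

\begin{proof}
See Appendix~\ref{pf:sensitivity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Part (a) is proved in Appendix~\ref{pf:nonlinear}.
For (b), put
\[
\eta=\tau^{-\nu-1},\qquad G=\tau^{\nu+1}e^{h\tau},\qquad
\beta=\tau^2G\varepsilon,
\]
and take the largest $\tau\in\mathcal T$ with $\tau\beta\leq\eta$.
Since $\mathcal T$ has bounded gaps, $h\tau\geq L-C\log L$.
The action rate is at most $1/\tau$.
It thus suffices to prove admissibility for small $\varepsilon$,
that is, for large $\tau$.

We first show that
\begin{equation}
V_k(\xi+w)\leq V_k(\xi)+G\|w\|
\quad\text{if}\quad
\|\xi_\rms\|+\|w\|\leq\eta\ \text{ and }\ V_k(\xi)+G\|w\|\leq\eta.
\label{eq:lipschitz}
\end{equation}
Assume $w\neq0$.
By lower semicontinuity, there is a largest $s\in[0,1]$ with
$V_k(\xi+sw)\leq V_k(\xi)+sG\|w\|$.
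By \eqref{eq:hyperbolic}, an optimal solution of $F_k(\xi+sw)$ is bounded by
$C\eta\leq\tau^{-\nu}<\delta_1$.
Its inequality constraints are therefore inactive, and
Lemma~\ref{lem:sensitivity} applies.
By the implicit function theorem, a further displacement $s'w$ of the initial
state can be compensated by changing the scheduled inputs by
$-s'\Psi_u^{-1}\Psi_\xi w+o(s')$.
As $\alpha^N\leq e^d$, the cost grows by at most
$Cs'\tau^\nu e^{h\tau}\|w\|+o(s')$, which is less than $s'G\|w\|$ for small $s'>0$.
Hence $s=1$, and \eqref{eq:lipschitz} follows.

We now prove by induction that the closed loop satisfies
\begin{equation}
V_k(x(k))\leq\beta,\qquad\|x_\rms(k)\|\leq\tau\beta.
\label{eq:induction}
\end{equation}
This is clear for $k=0$.
If it holds at time $k$, then $|u(k)|\leq\beta$, and \eqref{eq:hyperbolic} gives
$\|x(k)\|\leq C\tau\beta$.
For $\xi=f(x(k),u(k))$ and large $\tau$, it follows that
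\[
\|\xi_\rms\|+\|w(k)\|\leq\gamma\tau\beta+C\beta+C(\tau\beta)^2+C\varepsilon
\leq\tau\beta.
\]
The tail of the optimal input, extended by one zero, is feasible in
$F_{k+1}(\xi)$ because $\{x_\rma=0\}$ is invariant. Therefore
\[
V_{k+1}(\xi)+G\|w(k)\|\leq\frac\beta\alpha+CG\varepsilon
=\beta\Bigl(1-\frac1{\tau+1}+\frac C{\tau^2}\Bigr)\leq\beta.
\]
With \eqref{eq:lipschitz}, these two estimates give \eqref{eq:induction}
at time $k+1$.
The state and the input are thus bounded by $C\eta$,
which is smaller than $\delta$ for small $\varepsilon$.
\end{proof}

\section{Examples}
\label{sec:examples}

\begin{exmpl}
Consider $x(k+1)=2x(k)+u(k)+w(k)$.
The controller that applies $u(k)=-2x(k)$ once every $\tau$ steps is admissible
if $2\varepsilon(2^\tau-1)\leq1$.
For $\varepsilon=1/2$ it is admissible with $\tau=1$,
so the bound of Theorem~\ref{thm:limit} holds with equality.
For $\varepsilon=2^{-j}$ with an integer $j\geq2$, we obtain
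$j-1\leq1/r^*(\varepsilon)\leq j$.
In the worst case, no triggering rule gains more than one step per action
over this periodic controller.
\end{exmpl}

\begin{exmpl}
Let $A=\diag(4,2)$, so that $r^*(\varepsilon)\sim(\log8)/L$ for every $B$
that makes the plant stabilizable.
The schedule, unlike the rate, depends on $B$.
For $B=I$, the two actuators can run with different periods,
close to $L/\log4$ and $L/\log2$.
For $B=(1\ \ 1)^\T$, Section~\ref{sec:nonlinear} shows that evenly spaced actions
with a period close to $L/\log8$ suffice.

In the latter case it may seem natural to reset the state by two consecutive
actions every $\tau$ steps and to coast in between.
The first mode amplifies a disturbance by $4^{\tau-2}$ while coasting,
and it has to stay in a fixed interval.
Hence $\tau\leq L/\log4+O(1)$, and this schedule has a density of at least
$(\log16)/(L+O(1))$. It is not optimal even to first order.
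\end{exmpl}

\section{Conclusion}
\label{sec:concl}
For every stabilizable discrete-time linear plant with $h>0$,
the best guaranteed mean interval between control actions is
$h^{-1}\log(1/\varepsilon)+O(1)$.
A weighted volume shows that no controller does better,
and a greedy recursion on a Gramian yields a periodic controller that achieves it.
The same entropy governs the fuel needed for sparsity under Gaussian noise.
It also governs the local problem at a hyperbolic equilibrium of a nonlinear plant
whose linearization is stabilizable through one input.

Three questions are left open.
The bounds of Theorem~\ref{thm:fuel} differ by a factor of order $1/\rho$.
We do not know whether Theorem~\ref{thm:nonlinear}(b) holds when several inputs
are needed for stabilization.
Finally, the leading constant is not determined here when the actuators have
different costs, or when simultaneous actions are counted only once.

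\appendix
\section{Proof of Lemma~\ref{lem:schedule}}
\label{pf:schedule}
Assume $\Gamma\geq2$ and $N\geq2p$.
All the matrices $H_k$ are positive definite.
Since $0,\ldots,2p-1\in S$, the recursion and \eqref{eq:span} give
$H_0\succeq4^{-2p}gI=H_N$. Thus $|z|_0\leq|z|_N$.

For every $l<N$ we have
\[
H_l\succeq\tfrac14MH_{l+1}M^\T,\qquad H_l\succeq\Gamma^{-2}Mb(l)b(l)^\T M^\T.
\]
The second inequality is immediate for $l\in S$.
For $l\notin S$, it follows from the equivalence of $b^\T H^{-1}b\leq\Gamma^2$
and $bb^\T\preceq\Gamma^2H$.
If $k\leq N-2p$, these inequalities give
\[
H_k\succeq4^{-2p}\Gamma^{-2}M^{l-k+1}b(l)b(l)^\T(M^{l-k+1})^\T
\qquad(k\leq l<k+2p).
\]
Averaging over $l$ and using \eqref{eq:span}, we get $H_k\succeq c\Gamma^{-2}I$.
If $k>N-2p$, then $H_k\succeq4^{-2p}M^{N-k}H_N(M^{N-k})^\T\succeq cI$.
This proves (a).

Next, $|\det M|=e^{-h}$ implies
\[
\frac{\det H_k}{\det H_{k+1}}=
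\begin{cases}
e^{-2h}4^{-d}\bigl(1+b(k)^\T H_{k+1}^{-1}b(k)\bigr)&(k\in S),\\
e^{-2h}&(k\notin S).
\end{cases}
\]
Multiplication over $k$ yields
\[
\log\frac{\det H_0}{\det H_N}\geq-2hN+2(|S|-2p)\log\Gamma-|S|d\log4.
\]
The spectral radius of $M$ is at most one, so $\|M^l\|\leq C(1+l)^d$ and
$\|H_0\|\leq CN^{2d+1}$.
The left-hand side above is hence at most $C\log N\leq C\log\Gamma$.
It follows that
\[
|S|\leq\frac{hN}{\log\Gamma-d\log2}+C.
\]
For large $\Gamma$ we have $N\geq(\log\Gamma)^2/(4h)$, and so
\[
\frac{|S|}N\leq\frac h{\log\Gamma-d\log2}+\frac C{(\log\Gamma)^2}
\leq\frac h{\log\Gamma-C_1}.
\]
We also have $N\leq(\log\Gamma)^2/(2h)$.
Thus $|S|\leq\frac12\log\Gamma+C$, which gives $2^{|S|}\leq C\Gamma^{1/2}$.

\section{Proof of Lemma~\ref{lem:gain}}
\label{pf:gain}
Let $k\in S$, and abbreviate $H=H_{k+1}$, $b=b(k)$, $v=v(k)$, and
$y=A_\rma x_\rma(k)$.
By \eqref{eq:feedback}, $y+bv=H(H+bb^\T)^{-1}y$. Hence
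\[
v^2+|y+bv|_{k+1}^2=y^\T(H+bb^\T)^{-1}y=\tfrac14|x_\rma(k)|_k^2.
\]
This gives the first inequality of the lemma.
It also shows that an action at least halves the norm of the state before the
disturbance is added.
For $k\notin S$ we have $|A_\rma z|_{k+1}=|z|_k$.

Let $s\in S$, and let $s'$ be the next element of $S\cup\{N\}$.
By the triangle inequality,
\begin{equation}
|x_\rma(k)|_k\leq\tfrac12|x_\rma(s)|_s+\sum_{l=s}^{s'-1}|w_\rma(l)|_{l+1}
\qquad(s<k\leq s').
\label{eq:step}
\end{equation}
We estimate the two parts of $w_\rma(l)$ separately.

First let $z=(0,w_\rmu(l))$.
None of the times $s+1,\ldots,l$ is scheduled, so Lemma~\ref{lem:schedule}(a) gives
\[
|z|_{l+1}=|M^{l-s}z|_{s+1}\leq C\Gamma\|A_\rmu^{-(l-s)}\|\,\|z\|.
\]
These coefficients sum over $l$ to at most $C\Gamma$.

Next let $z=(w_\rmc(l),0)$.
For $k\in S$ and any vector $z'$, we have $|z'|_k\leq2|A_\rma z'|_{k+1}$.
Propagating $z$ to time $N$ and using Lemma~\ref{lem:schedule}(b), we get
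\[
|z|_{l+1}\leq2^{|S|}|A_\rma^{N-l-1}z|_N\leq C\Gamma^{1/2}N^d\|z\|.
\]
These coefficients sum to at most $C\Gamma^{1/2}N^{d+1}\leq C\Gamma$.

The sum in \eqref{eq:step} is therefore at most $\sum_la_l\|w(l)\|_\infty$,
with deterministic $a_l\geq0$ satisfying $\sum_la_l\leq C_2\Gamma/2$
for a constant $C_2$.
Recall that $0\in S$.
At the end of a period, replacing $|\cdot|_N$ by $|\cdot|_0$ does not increase
the norm.
Induction from $x(0)=0$ now gives
$|x_\rma(k)|_{k\bmod N}\leq C_2\Gamma\varepsilon$ for all $k$.
In particular $x_\rma$ is bounded.
So is $x_\rms$, which is the state of a stable system driven by bounded signals.
For a random disturbance, take expectations in \eqref{eq:step}
and argue in the same way.

\section{Proof of the Lower Bound in Theorem~\ref{thm:fuel}}
\label{pf:fuel}
We use an entropy balance of the kind found in \cite{ToL04,NaE04}
and standard facts from \cite{CoT06}.
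Write $\Ent$ for differential entropy and $\mathcal I$ for mutual information.
Take a controller as in Section~\ref{sec:fuel}, with $\rho<1$ and finite
mean fuel $F$.
For $k\geq1$, the vector $x_\rmu(k)$ has an independent Gaussian summand and a
uniformly bounded first moment.
Its entropy is hence finite and bounded above uniformly in $k$.

Put $y=A_\rmu x_\rmu(k)$ and $z=B_\rmu u(k)+w_\rmu(k)$.
Since $w(k)$ is independent of $(y,u(k))$, the data processing inequality gives
\[
\Ent(x_\rmu(k+1))\geq\Ent(y\,|\,z)=\Ent(y)-\mathcal I(y;z)
\geq\Ent(x_\rmu(k))+h-\mathcal I_k,
\]
where $\mathcal I_k=\mathcal I(u(k);z)$. Summing over $k$, we obtain
\begin{equation}
\liminf_{t\to\infty}\frac1t\sum_{k=1}^t\mathcal I_k\geq h.
\label{eq:information}
\end{equation}

Choose $\sigma=c\varepsilon$ so small that the covariance of $w_\rmu(k)$ dominates
$\sigma^2B_\rmu B_\rmu^\T$.
Given $u(k)$, the vector $z$ is then distributed as $B_\rmu(u(k)+\sigma\zeta)$
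plus an independent Gaussian vector, where $\zeta$ is an independent standard
Gaussian vector in $\R^m$. Consequently
\[
\mathcal I_k\leq\sum_{i=1}^m\mathcal I(u_i(k);u_i(k)+\sigma\zeta_i).
\]
Let $q=\Pr(u_i(k)\neq0)$ and $a=\E|u_i(k)|$.
The indicator of $u_i(k)\neq0$ has Shannon entropy at most $q\log(e/q)$.
Conditionally on this event, $u_i(k)+\sigma\zeta_i$ has first absolute moment
at most $a/q+\sigma$, and so its entropy is at most $\log(2e(a/q+\sigma))$.
On the complementary event the mutual information is zero.
Since $\Ent(\sigma\zeta_i)=\log(\sigma\sqrt{2\pi e})$ and $e\sqrt{2e/\pi}<4$,
\[
\mathcal I(u_i(k);u_i(k)+\sigma\zeta_i)\leq
q\log\frac4q+q\log\Bigl(1+\frac a{\sigma q}\Bigr).
\]
The right-hand side, read as zero at $q=0$, is jointly concave in $(q,a)$.
It is also nondecreasing in both variables for $q\leq1$.
Jensen's inequality over $i$ and $k$, together with \eqref{eq:information}, gives
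\[
h\leq\rho\log\frac{4m}\rho+\rho\log\Bigl(1+\frac F{\sigma\rho}\Bigr).
\]
Thus $F\geq\sigma\rho\bigl(\rho e^{h/\rho}/(4m)-1\bigr)$,
which is at least $c\varepsilon\rho^2e^{h/\rho}$ for small $\rho$.

\section{Proof of Lemma~\ref{lem:sensitivity}}
\label{pf:sensitivity}
Put $\kappa=\tau^{-\nu}$.
The constants below do not depend on $\nu$, which is chosen at the end.
Along the trajectory, the Jacobians of $f$ are $A_l=A+O(\kappa)$ and $b+O(\kappa)$.

\medskip\noindent{\em Removal of the stable part.}
We claim that $\partial x_\rma(N)/\partial x(l)=Q_l\,(R_l\ \ I)$,
with $Q_l$ invertible and $R_l=O(\kappa)$.
Start from $Q_N=I$ and $R_N=0$.
With superscripts denoting the blocks of $A_l$, the chain rule gives
\[
M_l=(A_l^{\rma\rma}+R_{l+1}A_l^{\rms\rma})^{-1},\qquad
Q_l=Q_{l+1}M_l^{-1},\qquad
R_l=M_l(R_{l+1}A_l^{\rms\rms}+A_l^{\rma\rms}).
\]
As long as $\|R_{l+1}\|\leq1$, we have $M_l=M+O(\kappa)$ and
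$\|R_l\|\leq(\gamma^2+C\kappa)\|R_{l+1}\|+C\kappa$. This proves the claim.

Let the scheduled times be $t_j=t_1+(j-1)\tau$ for $j=1,\ldots,d$,
where $0\leq t_1<\tau$.
Then $Q_0^{-1}\Psi_\xi=(R_0\ \ I)$ is bounded, and the $j$th column of
$Q_0^{-1}\Psi_u$ is
\begin{equation}
M_0M_1\cdots M_{t_j}\bigl(b_\rma+O(\kappa)\bigr).
\label{eq:column}
\end{equation}

\medskip\noindent{\em Separation of the moduli.}
This step is a form of the roughness of exponential dichotomies \cite{Cop78}.
Extend $M_l$ by $M$ to all $l\in\Z$.
On bounded sequences of block off-diagonal matrices $X_l$ and block diagonal
matrices $Y_l$, consider the map
\[
(X,Y)\mapsto\bigl((I+X_l)M(I+Y_l)(I+X_{l+1})^{-1}\bigr)_{l\in\Z}.
\]
Its derivative at zero is $(X_lM-MX_{l+1}+MY_l)_l$.
On the diagonal blocks this is clearly invertible.
On each off-diagonal block it is the difference of two commuting operators whose
spectra lie on circles of different radii, so it is invertible there as well.
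By the inverse function theorem,
$M_l=(I+X_l)M(I+Y_l)(I+X_{l+1})^{-1}$ with $X_l,Y_l=O(\kappa)$. Therefore
\[
M_0\cdots M_t=(I+X_0)M^{t+1}
\prod_{l=0}^t\bigl(I+M^{l-t}Y_lM^{t-l}\bigr)\,(I+X_{t+1})^{-1}.
\]
The eigenvalues in each block of $M$ have the same modulus, so that
$\|M^{l-t}Y_lM^{t-l}\|\leq C\kappa\tau^{2d}$ for $0\leq l\leq t<N$.
If $\nu>2d+1$, it follows from \eqref{eq:column} that
\begin{equation}
Q_0^{-1}\Psi_u=(I+X_0)M^{t_1+1}W,\qquad
W=\bigl(b_1\ \ M^\tau b_2\ \ \cdots\ \ M^{(d-1)\tau}b_d\bigr),
\label{eq:W}
\end{equation}
for some vectors $b_j=b_\rma+O(\kappa\tau^{2d+1})$.

\medskip\noindent{\em Estimate of $W^{-1}$.}
Let $y_1,\ldots,y_d$ be the eigenvalues of $M$, with $|y_i|=e^{-\lambda_i}$ and
$\lambda_1\geq\cdots\geq\lambda_d>0$, and order the coordinates accordingly.
Then $\sum_i\lambda_i=h$. Put $\Lambda=\sum_j(j-1)\lambda_j$.
Let $W_0$ be the matrix $W$ with every $b_j$ replaced by $b_\rma$. We have
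\[
\det W_0=\det\bigl(b_\rma\ \ Mb_\rma\ \ \cdots\ \ M^{d-1}b_\rma\bigr)
\prod_{i<j}\frac{y_j^\tau-y_i^\tau}{y_j-y_i},
\]
where the quotient means $\tau y_j^{\tau-1}$ if $y_i=y_j$.
This is Vandermonde's formula when the eigenvalues are distinct,
and it follows by continuity in general.
The first factor is nonzero by controllability.

Consider the finitely many ratios $\omega=y_i/y_j\neq1$ of modulus one.
Let $\mathcal T$ be the set of $\tau$ such that
$|\omega^{\tau-1}-1|\leq|\omega-1|/2$ for all of them.
This set has bounded gaps, because a rotation of a torus is uniformly recurrent.
For $\tau\in\mathcal T$ we have $|\omega^\tau-1|\geq|\omega-1|/2$.
Hence, for large $\tau\in\mathcal T$, each quotient in the product has modulus
at least $ce^{-\lambda_j\tau}$, and $|\det W_0|\geq ce^{-\Lambda\tau}$.

For any vector $z$, the $i$th entry of $M^{(j-1)\tau}z$ is at most
$C\tau^de^{-\lambda_i(j-1)\tau}\|z\|$ in modulus.
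The rearrangement inequality gives $\sum_i\lambda_i(\pi(i)-1)\geq\Lambda$
for every permutation $\pi$.
Expanding the determinant, we find
\[
|\det W-\det W_0|\leq C\kappa\tau^{d^2+2d+1}e^{-\Lambda\tau}.
\]
In the same way, every $(d-1)\times(d-1)$ minor of $W$ has modulus at most
\[
C\tau^{d^2}\exp\Bigl(-\tau\sum_{j\geq2}(j-2)\lambda_j\Bigr)
=C\tau^{d^2}e^{-\Lambda\tau}e^{(h-\lambda_1)\tau}.
\]
Take $\nu=d^2+2d+2$.
For large $\tau\in\mathcal T$ we then have $|\det W|\geq ce^{-\Lambda\tau}$,
and Cramer's rule gives $\|W^{-1}\|\leq C\tau^{d^2}e^{(h-\lambda_1)\tau}$.
Since $\|M^{-t_1-1}\|\leq C\tau^de^{\lambda_1\tau}$, equation \eqref{eq:W} yields
\[
\|\Psi_u^{-1}\Psi_\xi\|\leq C\tau^{d^2+d}e^{h\tau}\leq\tau^\nu e^{h\tau}.
\]
Removing finitely many elements from $\mathcal T$ completes the proof.

\section{Proof of Theorem~\ref{thm:nonlinear}(a)}
\label{pf:nonlinear}
We let the disturbance round the input.
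We then count input sequences and compare volumes,
as in the theory of invariance entropy \cite{CoK09} and in \cite{PHL17}.

Fix an admissible controller and any history.
Let the next value of the disturbance have $w_\rms=0$ and $w_\rma=\zeta$,
where $\zeta$ ranges over a closed ball $\Omega\subset\R^d$ of radius $c\varepsilon$.
Relabel the resulting state as $x(0)$.
Afterward, let $q(k)$ be $u(k)$ rounded toward zero to the grid $c\varepsilon\Z^m$,
and choose
\[
w(k)=f(x(k),q(k))-f(x(k),u(k)).
\]
For small $c$ this is an allowed disturbance.
The state then follows the undisturbed plant with input $q$.

Let $J$ be the largest number of actions in $u(0),\ldots,u(t-1)$ over
$\zeta\in\Omega$.
Each sequence $q$ that occurs has at most $J$ nonzero entries,
and each of these takes at most $P=C/\varepsilon$ values.
For $0<s\leq1$, the number of such sequences is at most $s^{-J}(1+Ps)^{mt}$.
With $s=1/(PL)$, this is at most $(PL)^Je^{mt/L}$.

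Fix one such $q$.
Let $\Omega_q$ be the compact set of $\zeta\in\Omega$ whose undisturbed trajectory
under $q$ satisfies the state constraint up to time $t$.
For small $\delta$, every matrix $A+O(\delta)$ preserves the cone
$\|z_\rms\|\leq\|z_\rma\|$ and does not decrease $\|z_\rma\|$ on it.
The difference of two such trajectories starts in the cone and evolves by such
matrices.
Hence $\zeta\mapsto x_\rma(t)$ is injective on $\Omega_q$.
The tangent vectors also stay in the cone, so that
\[
\frac{\partial x_\rma(k+1)}{\partial\zeta}=
\bigl(A_\rma+O(\|x(k)\|+\|q(k)\|)\bigr)\frac{\partial x_\rma(k)}{\partial\zeta}.
\]
By \eqref{eq:hyperbolic}, $\sum_{k<t}(\|x(k)\|+\|q(k)\|)\leq C(J+1)$.
The Jacobian determinant of $\zeta\mapsto x_\rma(t)$ thus has modulus at least
$e^{ht-C(J+1)}$ on $\Omega_q$.
As the image is bounded, $\vol\Omega_q\leq Ce^{-ht+CJ}$.

The sets $\Omega_q$ cover $\Omega$. Therefore
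$c\varepsilon^d\leq(PL)^Je^{mt/L}e^{-ht+CJ}$, which implies
\[
J\geq\frac{(h-m/L)t-CL}{L+\log L+C}.
\]
Concatenate maximizing disturbance blocks of increasing lengths.
The action rate is then at least $(h-m/L)/(L+\log L+C)$.
After enlarging $C$, this is at least $h/(L+\log L+C)$ for small $\varepsilon$.

\end{document}
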